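# A Short Proof of Privacy for Top-k Selection via Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that the Top Stable algorithm of Carvalho, Wang, Gondara and Miao is $(\varepsilon+\varepsilon_{EM},\delta)$-differentially private, with its parameters unchanged. One sum over the stopping position replaces the original composition of three mechanisms, and one partial-fraction identity replaces the estimation of three convolution integrals. The proof quotes no privacy theorem. It also yields a strictly smaller additive parameter, and for general queries it yields the best possible one.

## 1 INTRODUCTION

A service that publishes its $k$ most visited locations should not reveal where any one person has been. Differential Privacy (DP) [2] makes this requirement precise. Meeting it is delicate when the algorithm sees only the head of the histogram, since one user can change which elements appear there.

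The Top Stable algorithm (**TS**) of Carvalho et al. [1] handles this by searching the first $\bar k$ positions of the sorted histogram for a large gap. It then selects among the elements above that gap. The main theorem of [1], Theorem 3.2 there, states that **TS** is $(\varepsilon+\varepsilon_{EM},\delta)$-DP.

We prove this by looking at where the algorithm stops. If the gap there is at least two, a neighboring dataset has the same elements above it, and a translation of the noise makes the algorithm stop at the same place. Otherwise the noise alone has crossed the threshold, and the probability of such a crossing can be read off from a characteristic function.

### 1.1 CONTRIBUTIONS

The proof in [1] splits **TS** into three mechanisms. It treats them with the privacy theorem for the Sparse Vector Technique (SVT), with distance to instability, and with the exponential mechanism, and then combines the guarantees. The combination needs care, because the second mechanism is private only on average over the coins of the first. The longest step is a tail estimate, obtained by cutting a convolution into three integrals and bounding each.

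Our proof (Section 3) needs no intermediate mechanisms, composition theorem or distance to instability, and it evaluates no convolution integral. What it needs from SVT is proved in place in a few lines. It also covers arbitrary tie-breaking and the budget split $p_1=1/3$, which [1] excludes. Sections 4 and 5 give brief consequences and are not used in the main proof.

### 1.2 RELATED WORK

Durfee and Rogers [3] introduced top-$k$ selection on an unknown domain. **TS** builds on propose-test-release [4], on stability [5], and on the combination of stability with SVT by Bassily et al. [6]. The only earlier privacy proof for **TS** that we know is the one in [1]. Zhu and Wang [7] give a short analysis of a different algorithm, which chooses one gap by the exponential mechanism and then tests it. They prove the two claims of our Lemma 3.1 separately, while we deduce one from the other.

Our contribution is the simplified argument, and its tools are known. The translation of the noise is the standard one for SVT [8, 9]. Setting aside the rare outcomes that distinguish two datasets is the method of [3, 4], systematized by Rogers [10]. The law of a sum of two Laplace variables is classical [11], and Ding et al. [12, Lemma 5] use its tail for confidence intervals in SVT. The identity from which we derive that tail also underlies the gradual release of Koufogiannis et al. [13]. We assume none of these results.

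## 2 PRELIMINARIES

### 2.1 DIFFERENTIAL PRIVACY

Each user in a dataset $D$ holds a subset of a domain of elements. The count $n_u(D)$ is the number of users holding element $u$.

**Definition 2.1.** *Two datasets are neighbors if one is obtained from the other by adding a user.*

Thus between neighbors all counts move in the same direction, each by at most one.

**Definition 2.2** (Differential privacy, [2, 8]). *A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in\mathcal O]\le e^{\varepsilon}\Pr[\mathcal M(D')\in\mathcal O]+\delta$ for all neighbors $D,D'$ and all sets $\mathcal O$ of outputs.*

**Definition 2.3** (Top-$k$ EM, after [14]). *Given a set $S$ and a budget $\varepsilon_{EM}\ge0$, Top-$k$ EM draws $k$ elements of $S$ without replacement. Each draw picks a remaining element $u$ with probability proportional to $\exp(\varepsilon_{EM}\,n_u(D)/k)$.*

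**Lemma 2.4** ([14]). *For fixed $S$, Top-$k$ EM is $(\varepsilon_{EM},0)$-DP.*

*Proof.* Adding a user multiplies each weight, and so each sum of weights, by a factor in $[1,e^{\varepsilon_{EM}/k}]$. The probability of an output is a product of $k$ ratios of a weight to such a sum. □

### 2.2 THE LAPLACE DISTRIBUTION

The distribution $\mathrm{Lap}(1/a)$ has density $\frac a2e^{-a|z|}$. Its mass above $t\ge0$ is $\frac12e^{-at}$, and its characteristic function is $1/(1+s^2/a^2)$. We use the textbook fact that a finite signed measure is determined by its Fourier transform. Hence a linear relation among characteristic functions also holds among the distributions.

## 3 PRIVATE TOP-K SELECTION

Fix $1\le k\le\bar k$, $\varepsilon>0$ and $p_1\in(0,1)$. Let $h_1(D)\ge h_2(D)\ge\cdots$ be the sorted counts, padding the domain with unused elements if it has at most $\bar k$. Let $f_i(D)$ be the set of elements in the first $i$ positions, with ties broken arbitrarily, and put

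$$q_i(D)=h_i(D)-h_{i+1}(D)-1 .$$

As in [1], set $\varepsilon_1=p_1\varepsilon$, $\varepsilon_2=(1-p_1)\varepsilon$ and $c=2\varepsilon_1/\varepsilon_2$. Assume for now that $p_1\neq1/3$, so that $c\ne1$. For $0<x\le1$ define

$$\delta_{max}(x)=\frac{2x^c+x-c(x^c+2x)}{4(1-c)},\qquad \tau(x)=\frac{x^c-c^2x}{2(1-c^2)} .$$

Algorithm 1 is **TS** with its stability test written out. Its threshold is set by a probability $\delta_q\in(0,1]$, which [1] chooses to maximize $\delta_{max}(\delta_q)$ subject to

$$\delta_{max}(\delta_q)\le\delta/\bar k. \tag{1}$$

**Algorithm 1** (**TS**, [1, Algorithm 3])

1. Set $T=\ln(1/\delta_q)/(\varepsilon_2/2)$.
2. Draw independently $\rho\sim\mathrm{Lap}(1/\varepsilon_1)$ and $\nu_1,\dots,\nu_{\bar k}\sim\mathrm{Lap}(2/\varepsilon_2)$.
3. For $i=\bar k,\bar k-1,\dots,1$:
   - If $q_i(D)+\nu_i\le T+\rho$, output $\perp$ and continue.
   - Otherwise, if $i>k$, output Top-$k$ EM on $f_i(D)$ and halt.
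   - Otherwise, output $f_i(D)$ in random order and halt.

The theorem rests on one lemma about the data and one about the noise.

**Lemma 3.1.** *For neighbors $D,D'$ and $1\le i\le\bar k$, we have $|q_i(D)-q_i(D')|\le1$. If $q_i(D)>0$, then $f_i(D)=f_i(D')$.*

*Proof.* A difference of two counts changes by at most one between neighbors. Every element of $f_i(D)$ leads every element outside it by at least $q_i(D)+1$ on $D$, hence by at least $q_i(D)$ on $D'$. If $q_i(D)>0$, this forces $f_i(D')=f_i(D)$ and $q_i(D')\ge q_i(D)-1$. If $q_i(D)\le0$, the last inequality holds because $q_i(D')\ge-1$. Exchanging $D$ and $D'$ gives the other direction. □

**Lemma 3.2.** *For $0<x\le1$,*

$$\Pr\big[\nu_i-\rho>\ln(1/x)/(\varepsilon_2/2)\big]=\tau(x)<\delta_{max}(x).$$

*Proof.* The variables $X=\varepsilon_2\nu_i/2\sim\mathrm{Lap}(1)$ and $Y=-\varepsilon_2\rho/2\sim\mathrm{Lap}(1/c)$ are independent. The identity

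$$\frac{1-c^2}{(1+s^2)(1+s^2/c^2)}=\frac1{1+s^2/c^2}-\frac{c^2}{1+s^2}$$

is a linear relation among the characteristic functions of $X+Y$, $Y$ and $X$. So for $t=\ln(1/x)\ge 0$,

$$(1-c^2)\Pr[X+Y>t]=\Pr[Y>t]-c^2\Pr[X>t]=\tfrac12(x^c-c^2x).$$

This is the claimed equality. Subtracting the two definitions gives $\delta_{max}(x)-\tau(x)=\dfrac{x+cx^c}{4(1+c)}>0$. □

**Theorem 3.3.** *For every $\delta_q\in(0,1]$, **TS** is $(\varepsilon+\varepsilon_{EM},\ \bar k\,\tau(\delta_q))$-DP. In particular, under (1) it is $(\varepsilon+\varepsilon_{EM},\delta)$-DP.*

*Proof.* Fix neighbors $D,D'$ and a set $\mathcal O$ of output sequences, including their $\perp$ symbols. Append a last test $i=0$ with $q_0\equiv+\infty$ and its own noise $\nu_0\sim\mathrm{Lap}(2/\varepsilon_2)$. This test always succeeds and outputs nothing. The algorithm then stops at $i$ exactly when the noise $(\rho,\nu_0,\dots,\nu_{\bar k})$ lies in

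$$E_i(D)=\Big\{\max_{j>i}\big(q_j(D)+\nu_j\big)\le T+\rho<q_i(D)+\nu_i\Big\},$$

where an empty maximum is $-\infty$. Let $r_i(D)$ be the probability of an output in $\mathcal O$ given a stop at $i$. Then

$$\Pr[\mathbf{TS}(D)\in\mathcal O]=\sum_{i=0}^{\bar k}\Pr[E_i(D)]\;r_i(D). \tag{2}$$

*Terms with $q_i(D)>0$.* Add $1$ to $\rho$ and $2$ to $\nu_i$. By Lemma 3.1, passing to $D'$ raises each earlier score $q_j$ by at most one and lowers $q_i$ by at most one. So this translation maps $E_i(D)$ into $E_i(D')$. It preserves volume and multiplies the noise density by at least $e^{-\varepsilon_1-2(\varepsilon_2/2)}=e^{-\varepsilon}$. Therefore $\Pr[E_i(D)]\le e^{\varepsilon}\Pr[E_i(D')]$.

After stopping at $i$, the two runs either output nothing more ($i=0$) or use the same set $f_i(D)=f_i(D')$. Hence $r_i(D)=r_i(D')$ for $i\le k$, and $r_i(D)\le e^{\varepsilon_{EM}}r_i(D')$ for $i>k$ by Lemma 2.4. By (2) for $D'$, these terms total at most $e^{\varepsilon+\varepsilon_{EM}}\Pr[\mathbf{TS}(D')\in\mathcal O]$.

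*Terms with $q_i(D)\le0$.* Here $i\ge1$, and $E_i(D)$ implies $\nu_i-\rho>T$. The events $E_i(D)$ are disjoint, so by Lemma 3.2 these terms total at most

$$\delta^*:=\Pr\Big[\max_{1\le i\le\bar k}\nu_i-\rho>T\Big]\le\bar k\,\tau(\delta_q)<\bar k\,\delta_{max}(\delta_q). \tag{3}$$

Under (1), the right side is at most $\delta$. □

This completes the proof of the main theorem of [1]. We add two remarks on its constants.

**The case $p_1=1/3$.** The probability in Lemma 3.2 is continuous in $c$. The lemma and the theorem therefore hold at $c=1$ with the limiting values $\tau(x)=x(2+\ln\frac1x)/4$ and $\delta_{max}(x)=x(3+\ln\frac1x)/4$.

**The meaning of $\delta_{max}$.** With $X,Y,t$ as in Lemma 3.2, $\delta_{max}(x)$ is exactly $\Pr[X^++Y^+>t]$, where $z^+=\max(z,0)$. Indeed, the signs of $X$ and $Y$ are fair coins, independent of the exponential variables $|X|$ and $|Y|$. So $X^++Y^+$ is equally likely to be $0$, $|X|$, $|Y|$ or $|X|+|Y|$. These exceed $t$ with probabilities

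$$0,\qquad x,\qquad x^c,\qquad x+\int_0^te^{-u}e^{-c(t-u)}\,du=\frac{x^c-cx}{1-c},$$

whose average is $\delta_{max}(x)$. The tail bound of [1] thus amounts to the pointwise inequality $X+Y\le X^++Y^+$. This observation can replace Lemma 3.2 for a reader who wants the $(\varepsilon+\varepsilon_{EM},\delta)$ guarantee without characteristic functions.

## 4 UTILITY ANALYSIS

With the exact tail, the utility argument of [1] applies to a wider range of $c$.

**Theorem 4.1.** *Let $\sqrt2\le c\le2$, let $\beta,\delta\in(0,1)$, and suppose $\delta_q\ge\delta/\bar k$. If some $i$ with $k\le i\le\bar k$ satisfies*

$$h_i(D)-h_{i+1}(D)\ge1+\frac{\ln(\bar k/\delta)+\ln(1/\beta)}{\varepsilon/4},$$

*then **TS** outputs $k$ elements with probability at least $1-\beta$.*

*Proof.* Since $c\le2$, we have $\varepsilon_2/2\ge\varepsilon/4$, and so $q_i(D)-T\ge\ln(1/\beta)/(\varepsilon_2/2)$. Fewer than $k$ elements are output only if $\rho-\nu_i\ge q_i(D)-T$. By symmetry of the noise and Lemma 3.2, this has probability at most $\tau(\beta)\le\frac{c^2}{2(c^2-1)}\beta\le\beta$. □

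This contains Theorem 4.1 of [1], whose hypotheses $3/2<c<2$ and $\delta_{max}(\delta_q)=\delta/\bar k$ give $\delta/\bar k\le\frac{2c-1}{4(c-1)}\delta_q\le\delta_q$.

## 5 PRIVATE GENERAL QUERIES

Let $f_1,\dots,f_{\bar k}$ be any functions with finite range, and let $q_1,\dots,q_{\bar k}$ be scores satisfying the conclusions of Lemma 3.1. Distances to instability are such scores, by the triangle inequality. Up to the numbering of the queries, the First Stable algorithm (**FS**, [1, Algorithm 4]) runs the tests of Algorithm 1 and releases $f_i(D)$ at the first success.

**Theorem 5.1.** ***FS** is $(\varepsilon,\delta^*)$-DP, with $\delta^*$ as in (3). No smaller additive parameter is valid for all such queries.*

*Proof.* The proof of Theorem 3.3 applies, now with $r_i(D)=r_i(D')$ whenever $q_i(D)>0$. For the second claim, let every $f_i$ be the parity of the number of users, and let $q_i\equiv0$. The value $f_1(D)$ is released with probability $\delta^*$ on $D$, and with probability zero on any neighbor. □

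## 6 CONCLUSION

The privacy of Top Stable follows from one sum over its stopping position. A translation of the noise bounds the terms with a gap of at least two, and a partial-fraction identity bounds the others. This gives the guarantee of [1] at full strength, with a smaller additive parameter.
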